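\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{\mathbb F}
\newcommand{\fq}{{\mathbb F}_q}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fl}{\mathfrak l}
\newcommand{\blin}{\beta_{\mathrm{lin}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A logarithmic gap between min-rank and optimal rate for random ICSI and ICCSI instances with sparse interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
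\maketitle

\begin{abstract}
We give a new upper bound on the optimal rate of index coding with side information (ICSI) and with coded side information (ICCSI). It comes from the enveloping algebra of a graded Lie algebra and is achieved asymptotically by vector linear codes over any field. We apply it to uniformly random instances of either problem over a fixed finite field, with $n$ packets and $m$ receivers, each of which lacks $k$ dimensions besides its request. Suppose that $k\to\infty$, that $m/(nk\ln k)\to\infty$ and that $mk^2\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$. Then with high probability the min-rank over every extension field is at least $(1-o(1))k$, and the linear programming bounds of Byrne and Calderini all exceed $k/5$, while the optimal rate is at most $(1+o(1))k/\ln k$. For uncoded side information we also give a deterministic condition under which the rate is at most the root $\lambda>1$ of $(1-1/\lambda)^k=1/\lambda$. Under that condition this constant is best possible for linear codes over the complex numbers.
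\end{abstract}

\section{Introduction}

In the index coding problem of Birk and Kol \cite{BK}, a sender holds $n$ packets and broadcasts to $m$ receivers. Each receiver wants one packet and already has some of the others. Such an instance of index coding with side information (ICSI) is described by a digraph if every packet is wanted exactly once \cite{BBJK}, and by a hypergraph in general \cite{AHLSW}. In index coding with coded side information (ICCSI) the requests and the side information are linear combinations of packets \cite{SDS,BCerr}. In either case one wants to know the optimal rate $\beta$, the number of symbols that must be broadcast per symbol of a packet.

Suppose that each receiver lacks at most $k$ dimensions of the data besides the one it requests. Then $k+1$ generic linear combinations satisfy everybody. This is the multicast bound. It is refined by the min-rank, which is the length of the best scalar linear code, and by linear programmes that combine multicast with clique covering. These were developed for the ICSI problem in \cite{TDN,SDL} and extended to the ICCSI problem by Byrne and Calderini \cite{BC}. For specially designed instances $\beta$ can be much smaller than the min-rank \cite{LS,BKL}. It is natural to ask whether the bounds nevertheless give the right order of $\beta$ for a typical instance. For random graphs this question motivated the work in \cite{HL,GRW,ABGMM}, which shows that the min-rank has the same order as the clique cover number. For coded side information, Yao and Jafar \cite{YJ} fix $n$, $k$ and $m\ge n$ and let the degree of the field tend to infinity. They show that the rate of a random instance tends to $n/(n-k)$. Their codes align interference over a subfield and rely on the coefficients being generic in a very large field. They apply neither to a fixed field nor to uncoded side information.

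In this paper we show that over every fixed finite field, with coded or with uncoded side information, the bounds above have the wrong order for almost all instances in a wide range of parameters. If $k\to\infty$, $m/(nk\ln k)\to\infty$ and $mk^2\le n^{2-\varepsilon}$, then a random instance has, with high probability,
$$
\beta\le(1+o(1))\frac{k}{\ln k}.
$$
Its min-rank over every extension field is at least $(1-o(1))k$, and each of the linear programming bounds of \cite{BC} exceeds $k/5$ (Theorem \ref{th:main}). The ratio is at least of order $\ln n$ when $k$ is a power of $n$. Our codes are linear, but their block length is necessarily large. We do not determine the order of $\beta$ itself, and the range above excludes digraphs, for which $m=n$.

The codes come from a general bound (Theorem \ref{th:lie}). The sender encodes by multiplication in the enveloping algebra of a nilpotent Lie algebra. If the directions that interfere at a receiver commute, then their products overlap and leave room for the request. For the ICSI problem this gives a bound in terms of the alignment graph (Theorem \ref{th:icsi}). It resembles the logarithmic saving in the colouring of triangle-free graphs \cite{Sh,Mo}, but it holds for instances on which no fractional clique cover makes that saving. The Hilbert series in its proof are those of partially commutative monoids \cite{CF,DK}. The same series govern generic local subspaces of a tensor product in the quantum Lov\'asz local lemma \cite{SMLM,HLSZ}, which is the closest earlier phenomenon that we know of. Evaluating Hilbert series at a real point is familiar from the Golod--Shafarevich inequality.

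Section II collects the algebra that we need. In Section III we describe the two problems and show that it suffices to deliver part of each request. Section IV contains the general bound. In Section V we apply it to uncoded side information, and show that the resulting constant is sharp for complex linear codes of arbitrary block length. Section VI treats random instances.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The field $\FF$ is arbitrary, and $\fq$ is the field of order $q$. The Hilbert series of a graded vector space $W=\bigoplus_{D\ge0}W_D$ is $H_W(z)=\sum_D(\dim W_D)z^D$.

\begin{definition}
A \emph{graded Lie algebra} is a Lie algebra $\fg=\bigoplus_{w\ge1}\fg_w$ over $\FF$ with $[\fg_v,\fg_w]\subseteq\fg_{v+w}$ and every $\fg_w$ of finite dimension. We put
$$
P_\fg(z)=\prod_{w\ge1}(1-z^w)^{\dim\fg_w}.
$$
The subalgebra generated by a subspace $S\subseteq\fg_1$ is denoted by $\fg(S)$.
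\end{definition}

The universal enveloping algebra $U(\fg)$ is graded. The Poincar\'e--Birkhoff--Witt theorem, which holds over every field \cite[Ch.~V]{Jac}, says that the ordered monomials in a totally ordered basis of $\fg$ form a basis of $U(\fg)$.

\begin{lemma}\label{lm:pbw}
Let $\fg$ be a graded Lie algebra, let $U=U(\fg)$ and let $S$ be a subspace of $\fg_1$. Then
$$
H_U=1/P_\fg\quad\text{and}\quad H_{U/SU}=H_U\,P_{\fg(S)}.
$$
\end{lemma}
\begin{proof}
Take a homogeneous basis of $\fg$ that begins with a basis of $\fg(S)$. Counting ordered monomials gives the first formula. Moreover $U$ is a free left module over $U'=U(\fg(S))$, with basis the ordered monomials in the remaining basis vectors. As $S$ generates $U'$, the space $SU'$ is the part of $U'$ of positive degree. Hence those monomials give a basis of $U/SU$.
\end{proof}

If $\fg$ has finite dimension, these series converge for $0<z<1$. For any graded Lie algebra $\fl$, let $\fl^{(c)}$ be its quotient by the components of degree greater than $c$. The coefficients of $1/P_{\fl^{(c)}}$ increase with $c$ to those of $H_{U(\fl)}$. By monotone convergence,
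\begin{equation}\label{eq:limit}
\lim_{c\to\infty}P_{\fl^{(c)}}(z)=1/H_{U(\fl)}(z)\qquad(0<z<1),
\end{equation}
where the right side is $0$ if the series diverges.

We will also use the following result of Dvir, Kopparty, Saraf and Sudan \cite{DKSS}.

\begin{theorem}\label{th:dkss}
A nonzero polynomial of degree $r$ in $M$ variables over $\fq$ has average multiplicity of vanishing at most $r/q$ on $\fq^M$.
\end{theorem}

Let $W_1,\dots,W_n$ be subspaces of a finite-dimensional complex space $L$. The \emph{slope} of a nonzero subspace $H\subseteq L$ is $\sum_j\dim(W_j\cap H)/(n\dim H)$. The system is \emph{stable} if every proper nonzero subspace has smaller slope than $L$. The next theorem is a standard case of the Kempf--Ness correspondence \cite{King,Tot}. It is needed only for Theorem \ref{th:sharp}.

\begin{theorem}\label{th:kn}
If the system is stable and $L$ has slope $\sigma$, then $L$ has a Hermitian inner product for which the orthogonal projections onto the $W_j$ have average $\sigma I$.
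\end{theorem}

\section{Index coding with coded side information}

Let $V=\FF^n$, viewed as a space of columns. The sender holds a matrix $X\in\FF^{n\times t}=V\otimes\FF^t$, whose rows are the packets. We call $t$ the block length.

\begin{definition}
An \emph{ICCSI instance} $\cI$ consists, for each $i\in[m]$, of a space $\cX^{(i)}$ of row vectors of length $n$ and a row vector $R_i\notin\cX^{(i)}$. Receiver $i$ knows $vX$ for all $v\in\cX^{(i)}$ and requests $R_iX$. We put
\begin{align*}
A_i&=\{x\in V: vx=0\text{ for all }v\in\cX^{(i)}\},\\
B_i&=\{x\in A_i: R_ix=0\},
\end{align*}
and call $B_i$ the \emph{interference space} of the receiver. We write $k_i=\dim B_i$, so that $\dim A_i=k_i+1$.
\end{definition}

An \emph{ICSI instance} is the case in which $R_i$ is the $f(i)$th unit vector and $\cX^{(i)}$ is spanned by unit vectors. Let $e_1,\dots,e_n$ be the standard basis of $V$, and let $J_i\subseteq[n]$ index the packets that receiver $i$ neither knows nor requests. Then $B_i=\langle e_j:j\in J_i\rangle$ and $A_i=B_i+\langle e_{f(i)}\rangle$.

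\begin{definition}
A map $E:\FF^{n\times t}\to\FF^N$ \emph{serves} receiver $i$ if $R_iX$ is determined by $E(X)$ and the side information of $i$. It is an \emph{index code} of length $N$ and rate $N/t$ if it serves every receiver. For finite $\FF$, the \emph{optimal rate} $\beta(\cI)$ is the infimum of the rates of index codes. For any $\FF$, the infimum over $\FF$-linear index codes is $\blin(\cI)$. The least length of a linear index code with $t=1$ is the \emph{min-rank} of $\cI$ over $\FF$.
\end{definition}

This agrees with the description of the min-rank by matrix completion \cite{BBJK,BCerr}. Clearly $\beta\le\blin$.

For a linear map $E$ as above and a subspace $S\subseteq V$, let $r_E(S)=\dim E(S\otimes\FF^t)$. The \emph{gain} of receiver $i$ is
$$
g_i(E)=r_E(A_i)-r_E(B_i).
$$
If several maps are applied to disjoint sets of columns of $X$, then their lengths add, and so do their gains.

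\begin{lemma}\label{lm:gain}
Let $E$ be linear. There is a $t\times g_i(E)$ matrix $C_i$ of rank $g_i(E)$ such that receiver $i$ can compute $R_iXC_i$. Moreover $E$ serves $i$ if and only if $g_i(E)=t$.
\end{lemma}
\begin{proof}
Two data matrices look alike to receiver $i$ exactly when their difference lies in $K=\ker E\cap(A_i\otimes\FF^t)$. Thus it learns $R_iX$ precisely modulo $R_iK$. The kernel of $R_i$ on $K$ is $\ker E\cap(B_i\otimes\FF^t)$, so
$$
\dim R_iK=\big((k_i+1)t-r_E(A_i)\big)-\big(k_it-r_E(B_i)\big).
$$
This equals $t-g_i(E)$, and both claims follow.
\end{proof}

\begin{lemma}\label{lm:amp}
If a linear map $E$ of length $N$ has $g_i(E)\ge g\ge1$ for all $i\in[m]$, then $\blin(\cI)\le N/g$.
\end{lemma}
\begin{proof}
We may assume that $g$ is an integer and that each $C_i$ has exactly $g$ columns. Let $h$ be large and put $t'=hg-\lceil\log_2m\rceil-1$. Given $t'\times t$ matrices $T_1,\dots,T_h$, encode $X\in\FF^{n\times t'}$ as $E(XT_1),\dots,E(XT_h)$. Receiver $i$ obtains
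$$
R_iX\,[\,T_1C_i\mid\dots\mid T_hC_i\,],
$$
so it is served if the matrix in brackets has rank $t'$. Over $\fq$, choose the $T_s$ uniformly and independently. That matrix is then uniform, and it has smaller rank with probability at most $q^{t'-hg}<1/m$. Over an infinite field each receiver imposes a nonempty Zariski open condition. In both cases some choice serves all receivers. The rate $hN/t'$ tends to $N/g$ as $h\to\infty$.
\end{proof}

\section{A bound from graded Lie algebras}

\begin{theorem}\label{th:lie}
Let $\cI$ be an ICCSI instance over $\FF$, let $\fg$ be a finite-dimensional graded Lie algebra over $\FF$ and let $\theta:V\to\fg_1$ be linear. For a subspace $S\subseteq V$ write $P_S=P_{\fg(\theta S)}$. If $0<z<1$ and
$$
P_{B_i}(z)-P_{A_i}(z)\ge\gamma>0\quad\text{for all }i\in[m],
$$
then $\blin(\cI)\le1/\gamma$.
\end{theorem}
\begin{proof}
Let $U=U(\fg)$. For $D\ge1$ consider the linear map
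$$
E_D:V\otimes U_{D-1}\to U_D,\qquad x\otimes u\mapsto\theta(x)u.
$$
It has block length $\dim U_{D-1}$ and length $\dim U_D$. The image of $S\otimes U_{D-1}$ is the component of degree $D$ of $\theta(S)U$. By Lemma \ref{lm:pbw},
$$
\sum_{D\ge1}r_{E_D}(S)z^D=H_U(z)\big(1-P_S(z)\big).
$$
Taking $S=A_i$ and $S=B_i$ and subtracting, we find
$$
\sum_{D\ge1}g_i(E_D)z^D\ge\gamma H_U(z).
$$
Here $H_U(z)$ is finite, because $\fg$ has finite dimension.

For a large integer $M$, apply $\lfloor Mz^D\rfloor$ copies of $E_D$, for every $D\ge1$, to disjoint sets of columns. Only finitely many maps occur, and their total length is at most $MH_U(z)$. By dominated convergence, each receiver has total gain at least $(1-o(1))M\gamma H_U(z)$ as $M\to\infty$. Now apply Lemma \ref{lm:amp}.
\end{proof}

\begin{example}
Suppose that $k_i=k$ for all $i$. If $\fg=V$ is abelian and $\theta$ is the identity, then $P_{B_i}-P_{A_i}=z(1-z)^k$. The best $z$ gives a rate of about $ek$. For an ICSI instance this is the rate obtained by sending sums of random sets of packets.

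At the other extreme, let $\fl$ be the free Lie algebra on $V$ and let $\fg=\fl^{(c)}$. By \eqref{eq:limit}, $P_S(z)$ tends to $\max\{0,1-z\dim S\}$ as $c\to\infty$. With $z=1/(k+1)$ we recover the multicast bound $k+1$.

To improve on both, we will make each $B_i$ abelian and keep each $A_i$ as free as possible.
\end{example}

\section{Index coding with uncoded side information}

\subsection{A Bound from the Alignment Graph}

\begin{definition}
The \emph{alignment graph} $\Gamma$ of an ICSI instance (cf.\ \cite{Jaf}) has vertex set $[n]$. Two vertices are adjacent if they lie in a common set $J_i$. We denote by $s_i$ the number of neighbours of $f(i)$ that belong to $J_i$.
\end{definition}

\begin{theorem}\label{th:icsi}
For every ICSI instance $\cI$, over every field, and for $0<z<1$,
$$
\blin(\cI)\le\max_{i\in[m]}\ \max\left\{\frac1{(1-z)^{k_i}},\ \frac1{z(1-z)^{s_i}}\right\}.
$$
\end{theorem}
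\begin{proof}
For $T\subseteq[n]$ let $\fl_T$ be the Lie algebra with generators $e_j$ of degree $1$, for $j\in T$, and relations $[e_u,e_v]=0$ for the edges of $\Gamma$ inside $T$. Its enveloping algebra is the associative algebra with the same generators and the relations $e_ue_v=e_ve_u$. The natural map $\fl_T\to\fl_{[n]}$ is injective, since sending the other generators to $0$ defines a left inverse. Let $\fg=\fl_{[n]}^{(c)}$ and let $\theta$ be the identity of $V$. The $e_j$ with $j\in T$ then generate a copy of $\fl_T^{(c)}$ in $\fg$.

Fix a receiver and drop the index $i$. As $J$ is a clique of $\Gamma$, we have $P_B(z)=(1-z)^k$. Let $T=J\cup\{f\}$. In $U(\fl_T)$ the $s$ generators adjacent to $f$ are central. This algebra has a basis consisting of the words
$$
\nu\,\mu_0\,e_f\,\mu_1\,e_f\cdots e_f\,\mu_h\qquad(h\ge0),
$$
where $\nu$ is a commutative monomial in those $s$ generators, and the $\mu_l$ are commutative monomials in the other $k-s$ generators indexed by $J$. Hence
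$$
H_{U(\fl_T)}(z)=(1-z)^{-k}\sum_{h\ge0}\big(z(1-z)^{s-k}\big)^h.
$$
By \eqref{eq:limit}, $P_A(z)$ tends to $\max\{0,(1-z)^k-z(1-z)^s\}$ as $c\to\infty$. So $P_B(z)-P_A(z)$ tends to $\min\{(1-z)^k,z(1-z)^s\}$, and Theorem \ref{th:lie} gives the result.
\end{proof}

For $k\ge1$ let $\delta_k$ be the root in $(0,1)$ of $(1-z)^k=z$, and put $\lambda_k=1/\delta_k$. For large $k$ the function $(1-z)^k-z$ changes sign between $(\ln k-2\ln\ln k)/k$ and $(\ln k)/k$. Therefore $\lambda_k=(1+o(1))k/\ln k$. Taking $z=\delta_k$ we obtain the following.

\begin{corollary}\label{cor:icsi}
If an ICSI instance has $k_i\le k$ and $s_i\le s$ for all $i$, then over every field
$$
\blin(\cI)\le\lambda_k^{\,1+s/k}.
$$
In particular $\blin(\cI)\le\lambda_k$ if every $s_i$ is zero.
\end{corollary}

For example $\lambda_2=(3+\sqrt5)/2$. The table compares $\lambda_k$, rounded upwards, with the multicast bound.

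\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$k$ & 1 & 2 & 3 & 5 & 10 & 100\\
\hline
$k+1$ & 2 & 3 & 4 & 6 & 11 & 101\\
\hline
$\lambda_k$ & 2 & 2.62 & 3.15 & 4.08 & 6.07 & 29.93\\
\hline
\end{tabular}
\end{center}

\subsection{Sharpness in Characteristic Zero}

No linear construction that works over every field can replace $\lambda_k$ by a smaller number.

\begin{theorem}\label{th:sharp}
Let $k\ge1$ and $\FF=\CC$. The supremum of $\blin(\cI)$ over the ICSI instances with $k_i=k$ and $s_i=0$ for all $i$ is $\lambda_k$.
\end{theorem}
\begin{proof}
The upper bound is Corollary \ref{cor:icsi}. For the lower bound, let $n\to\infty$ with $k$ fixed. Take a graph $G$ on $[n]$ such that, for all disjoint sets $S,T$ with $|S|+|T|\le k+1$, the number of other vertices adjacent to all of $S$ and to none of $T$ is $(1+o(1))2^{-|S|-|T|}n$. Almost all graphs have this property, by the Chernoff bound. For each $k$-clique $J$ and each vertex $a\notin J$ with no neighbour in $J$, introduce a receiver $i$ with $f(i)=a$ and $J_i=J$. The alignment graph is contained in $G$, so every $s_i$ is zero.

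Choose a random receiver as follows. For $r=1,\dots,k$ let $j_r$ be a uniform common neighbour of $j_1,\dots,j_{r-1}$. Then let $a$ be uniform among the vertices that form a receiver with $J=\{j_1,\dots,j_k\}$. Each ordered $r$-clique occurs as $(j_1,\dots,j_r)$ with probability $(1+o(1))2^{\binom r2}n^{-r}$.

Counting cliques among the non-neighbours of a vertex shows that $a$ takes each value with probability $(1+o(1))/n$. Likewise, two independent choices of $j_r$ after the same $j_1,\dots,j_{r-1}$ give any fixed ordered pair of distinct vertices with probability $(1+o(1))/n^2$. Expanding the square, we see that if $F$ maps $[n]$ into the unit ball of a Hilbert space and $\sum_jF(j)=0$, then
\begin{equation}\label{eq:sample}
\EE\,\big\|\EE[F(j_r)\mid j_1,\dots,j_{r-1}]\big\|^2=o(1),
\end{equation}
uniformly in $F$ and in the space.

Consider first a stable system $W_1,\dots,W_n$ in a space of dimension $d$ and slope $\sigma$. Take the inner product of Theorem \ref{th:kn}, and let $Q_j$ be the orthogonal projection onto $W_j^\perp$. Put $T_r=Q_{j_r}\cdots Q_{j_1}$ and $T_0=I$. In the Frobenius norm,
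$$
\|T_r\|^2=\mathrm{tr}(Q_{j_r}T_{r-1}T_{r-1}^*),\qquad\|T_{r-1}T_{r-1}^*\|\le\sqrt d.
$$
Apply \eqref{eq:sample} to $F(j)=(Q_j-(1-\sigma)I)/\sqrt d$. With the Cauchy--Schwarz inequality it gives
$$
\EE\|T_r\|^2\le(1-\sigma)\EE\|T_{r-1}\|^2+o(1)d.
$$
Since $T_k$ is the identity on the orthogonal complement of $W_J=\sum_{j\in J}W_j$, we obtain
\begin{equation}\label{eq:codim}
\EE\,\mathrm{codim}\,W_J\le\big((1-\sigma)^k+o(1)\big)d.
\end{equation}

Now let $E$ be any linear index code, of block length $t$ and length $N$. Put $L=\CC^N$ and $W_j=E(e_j\otimes\CC^t)$. Build a chain $0=L_0\subset\dots\subset L_h=L$ as follows. In $L/L_{s-1}$, equipped with the images of the $W_j$, let $L_s/L_{s-1}$ be a subspace of maximal slope $\sigma_s$, and of least dimension among those. The images of the $W_j\cap L_s$ form a stable system in $L_s/L_{s-1}$, and $\sigma_1\ge\dots\ge\sigma_h$. Let $L'$ be the last $L_s$ with $\sigma_s\ge\delta_k$, or $0$ if there is none. By Lemma \ref{lm:gain},
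\begin{align*}
t&=\dim(W_a+W_J)-\dim W_J\\
&\le\dim\big((W_a+L')/L'\big)+\dim\big(L'/(L'\cap W_J)\big).
\end{align*}
All slopes above $L'$ are less than $\delta_k$, so the first term has expectation at most $(\delta_k+o(1))(N-\dim L')$. The image of $W_J\cap L_s$ in $L_s/L_{s-1}$ contains that of $W_j\cap L_s$ for each $j\in J$. Hence \eqref{eq:codim}, applied to the factors of $L'$, bounds the expectation of the second term by $((1-\delta_k)^k+o(1))\dim L'$. As $(1-\delta_k)^k=\delta_k$, we conclude that $t\le(\delta_k+o(1))N$, with an error that does not depend on the code.
\end{proof}

\section{Random instances}

\begin{definition}
In a \emph{random instance} over $\fq$ with parameters $(n,m,k)$, the $m$ receivers are chosen independently. In the ICSI case each knows a uniformly random set of $n-k-1$ packets and requests a uniformly random other packet. In the ICCSI case $\cX^{(i)}$ is a uniformly random subspace of dimension $n-k-1$, and $R_i$ is uniform outside it.
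\end{definition}

In both cases we may write $B_i=\langle b_{i1},\dots,b_{ik}\rangle$ and $A_i=B_i+\langle a_i\rangle$, where $(b_{i1},\dots,b_{ik},a_i)$ is uniform among sequences of distinct unit vectors, or of linearly independent vectors, respectively.

For the rest of the paper $q$ and $0<\varepsilon<1$ are fixed, $n\to\infty$, and
\begin{equation}\label{eq:range}
k\to\infty,\qquad\omega:=\frac{m}{nk\ln k}\to\infty,\qquad mk^2\le n^{2-\varepsilon}.
\end{equation}
In particular $k\le n^{(1-\varepsilon)/3}$ for large $n$. \emph{With high probability} means with probability tending to $1$. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\cI$ be a random ICSI or ICCSI instance over $\fq$ whose parameters satisfy \eqref{eq:range}. With high probability the following hold.
\begin{enumerate}
\item $\beta(\cI)\le\blin(\cI)\le(1+o(1))k/\ln k$.
\item Over every finite extension of $\fq$, every linear index code of block length at most $\omega^{1/4}$ has rate at least $(1-\omega^{-1/4})(k+1)$. In particular the min-rank is at least this large.
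\item Each of the clique cover and partition multicast bounds of \cite[Section VI]{BC} is at least $(k+1)/5$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $q=2$, $k=\lfloor n^{1/4}\rfloor$ and $m=\lfloor n^{4/3}\rfloor$. For almost all instances of either problem, the min-rank exceeds the optimal rate by a factor of at least $(1/4-o(1))\ln n$.
\end{example}

The four propositions below prove the theorem.

\subsection{Uncoded Side Information}

\begin{proposition}
Part 1 of Theorem \ref{th:main} holds for random ICSI instances.
\end{proposition}
\begin{proof}
Put $D=n^{1-\varepsilon/2}$. The number of sets $J_i$ that contain a given vertex is binomial with mean $mk/n\le n^{-\varepsilon/2}D/k$. Also $D/k\ge\sqrt n$. So with high probability no vertex lies in more than $D/k$ of these sets, and then $\Gamma$ has maximum degree at most $D$.

Let $\Gamma_i$ be the alignment graph of the receivers other than $i$. Since $f(i)\notin J_i$, the vertex $f(i)$ has the same neighbours in $\Gamma$ and in $\Gamma_i$. Condition on $f(i)$ and on a graph $\Gamma_i$ of maximum degree at most $D$. For $s=\lceil k^{1-\varepsilon/4}\rceil$ and large $n$,
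$$
\Pr(s_i\ge s)\le\binom ks\Big(\frac D{n-1}\Big)^s\le\big(3n^{-\varepsilon/4}\big)^s.
$$
This is $o(1/m)$, because $s\to\infty$ and $m\le n^2$. Thus with high probability $s_i\le s$ for all $i$. As $\lambda_k^{s/k}\to1$, Corollary \ref{cor:icsi} completes the proof.
\end{proof}

\subsection{Coded Side Information}

Here the $mk$ vectors $b_{il}$ satisfy many linear relations. We must show that making every $B_i$ abelian does not force the subalgebras generated by the $A_i$ to collapse. The next two lemmas will do this, even over $\FF_2$.

\begin{definition}
Subspaces $Z_1,\dots,Z_M$ of a finite-dimensional $\fq$-space $Z$ have \emph{density at most $\Delta$} if, after extending scalars to the algebraic closure $\overline{\FF}_q$, every subspace $H$ satisfies $\sum_l\dim(H\cap Z_l)\le\Delta\dim H$.
\end{definition}

\begin{lemma}\label{lm:inj}
Let $Z_1,\dots,Z_M$ have density at most $\Delta$, and let $w_1,\dots,w_M$ be independent and uniform in $\fq^h$. The map
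$$
\bigoplus_lZ_l\to Z\otimes\fq^h,\qquad(\xi_l)\mapsto\sum_l\xi_l\otimes w_l
$$
is injective except with probability at most
$$
e^{-h/(2\Delta+2)}\sum_l\dim Z_l.
$$
\end{lemma}
\begin{proof}
Let $K$ be a subspace of $\bigoplus_lZ_l$, with coordinate projections $\pi_l:K\to Z$, and put $T_c=\sum_lc_l\pi_l$. Work first over $\overline{\FF}_q$, and choose $c$ for which $T_c$ has the largest possible rank $r$.

We claim that $\pi_l(\ker T_c)\subseteq\mathrm{im}\,T_c$ for all $l$. Otherwise take $u_0\in\ker T_c$ with $\pi_lu_0\notin\mathrm{im}\,T_c$, and $u_1,\dots,u_r$ with independent images under $T_c$. The vectors $\pi_lu_0$ and $(T_c+x\pi_l)u_j$, $j\in[r]$, are independent for $x=0$, and hence for some $x\ne0$. Then $T_c+x\pi_l$ has rank greater than $r$, a contradiction. The claim gives $\ker T_c\subseteq\bigoplus_l(Z_l\cap\mathrm{im}\,T_c)$, so $\dim K\le(\Delta+1)r$.

Some $r\times r$ minor of $T_c$ is a nonzero polynomial in $c$ of degree $r$. At a point where $T_c$ has rank $r'$, it vanishes with multiplicity at least $r-r'$. By Theorem \ref{th:dkss}, the expected rank for uniform $c\in\fq^M$ is at least $r/2$. Therefore
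$$
\EE\dim\ker T_c\le\Big(1-\frac1{2\Delta+2}\Big)\dim K.
$$
Reveal the $h$ coordinates of the $w_l$ one at a time, and apply this inequality each time to the common kernel $K$ of the earlier coordinates. The stated quantity then bounds the expected dimension of the final kernel, and Markov's inequality gives the result.
\end{proof}

\begin{lemma}\label{lm:density}
Let $S$ be a polynomial ring over $\fq$, graded by degree. Let $Y_1,\dots,Y_g$ be subspaces of $S_1$ whose sum is direct. For $j\ge1$, the subspaces $Y_1S_{j-1},\dots,Y_gS_{j-1}$ of $S_j$ have density at most $j$.
\end{lemma}
\begin{proof}
Choose variables so that the $Y_l$ are spanned by disjoint sets of variables, and fix a monomial order. The nonzero elements of a subspace $H$ have exactly $\dim H$ distinct leading monomials. Those of $H\cap Y_lS_{j-1}$ are among them, and are divisible by a variable of $Y_l$. A monomial of degree $j$ has the latter property for at most $j$ values of $l$.
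\end{proof}

\begin{proposition}
Part 1 of Theorem \ref{th:main} holds for random ICCSI instances.
\end{proposition}
\begin{proof}
We may take all the $b_{il}$ and $a_i$ to be independent and uniform in $V$. This changes their distribution by at most $mq^{k+1-n}=o(1)$ in total variation. Fix a decomposition $V=V'\oplus V''$ with $\dim V''=\lfloor n/2\rfloor$, and write $x=x'+x''$ accordingly.

Divide the receivers into $G=O(mk/n)$ groups of size at most $n/(4k+4)$. The vectors $b'_{il},a'_i$ of one group are linearly dependent with probability at most $q^{-n/4}$. So with high probability they are linearly independent in every group. We fix such values of all the $b'_{il},a'_i$. The $b''_{il},a''_i$ remain independent and uniform in $V''$.

\emph{The Lie algebra.} Let $S$ be the symmetric algebra of $V'$ and put $d=\lceil\ln^2k\rceil$. Let $\cM$ be the quotient of the $S$-module $S\otimes V''$ by the submodule generated by $S_{d+1}\otimes V''$ and the elements
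\begin{equation}\label{eq:rel}
x'\otimes y''-y'\otimes x''\qquad(x,y\in B_u,\ u\in[m]).
\end{equation}
Give $S_j\otimes V''$ the degree $j+1$, and $V'$ the degree $1$. Let $\fg=V'\oplus\cM$, where $V'$ and $\cM$ are abelian and $[v,\mu]=v\mu$ for $v\in V'$ and $\mu\in\cM$. Since $V'$ acts by commuting operators, this is a finite-dimensional graded Lie algebra. We have $\fg_1=V$, and we take $\theta$ to be the identity. For $x,y\in V$ the bracket $[x,y]$ is the class of $x'\otimes y''-y'\otimes x''$. So every $B_i$ is abelian and
$$
P_{B_i}(z)=(1-z)^k.
$$

\emph{The size of $\fg(A_i)$.} Fix $i\in[m]$ and $j\in[d]$. For $u\ne i$, attach the subspace $B_u'S_{j-1}$ of $S_j$ to each of the $k$ vectors $b''_{ul}$. Attach $S_j$ itself to each of $b''_{i1},\dots,b''_{ik},a''_i$. By Lemma \ref{lm:density}, applied to each group, this family has density at most
$$
\Delta=dkG+k+1=O(dn^{1-\varepsilon}).
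$$
Its dimensions sum to at most $m(k+1)n^d$. The map of Lemma \ref{lm:inj} therefore fails to be injective with probability at most
$$
\exp\big(O(d\ln n)-\Omega(n^\varepsilon/d)\big)=o(1/(md)).
$$
Thus with high probability it is injective for all $i$ and $j$. Assume this.

For $1\le l_1\le\dots\le l_j\le k$, the element
$$
[b_{il_1},[\dots,[b_{il_j},a_i]\dots]]
$$
of $\fg(A_i)_{j+1}$ is the class of
\begin{equation}\label{eq:bracket}
b'_{il_1}\cdots b'_{il_{j-1}}\big(b'_{il_j}\otimes a''_i-a'_i\otimes b''_{il_j}\big).
\end{equation}
In degree $j+1$, the submodule generated by \eqref{eq:rel} lies in $\sum_{u,l}B'_uS_{j-1}\otimes b''_{ul}$. If a linear combination of the elements \eqref{eq:bracket} belongs to it, then injectivity forces the polynomial that accompanies $a''_i$ in this combination to vanish. The monomials $b'_{il_1}\cdots b'_{il_j}$ are linearly independent, so the combination is trivial. Hence
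$$
\dim\fg(A_i)_{j+1}\ge\binom{k+j-1}{j}\qquad(1\le j\le d).
$$

\emph{The rate.} Since also $\dim\fg(A_i)_1=k+1$, we have $P_{A_i}(z)\le(1-z)^ke^{-y}$, where
$$
y=\sum_{j=0}^d\binom{k+j-1}{j}z^{j+1}.
$$
Take $z=(\ln k-2\ln\ln k)/k$. The numbers $(1-z)^k\binom{k+j-1}{j}z^j$, for $j\ge0$, form a probability distribution with mean $kz/(1-z)=o(d)$. By Markov's inequality,
$$
y=(1-o(1))\,z(1-z)^{-k}=\frac{1+o(1)}{\ln k}.
$$
In particular $y\to0$, and for every $i$ we get
$$
P_{B_i}(z)-P_{A_i}(z)\ge(1-z)^k(1-e^{-y})=(1-o(1))z.
$$
Theorem \ref{th:lie} now gives $\blin(\cI)\le(1+o(1))k/\ln k$.
\end{proof}

\subsection{Short Linear Codes}

From here on the two models are treated together.

\begin{lemma}\label{lm:one}
A fixed linear map $E$ over $\overline{\FF}_q$, of block length $t$ and length $N$, serves a random receiver with probability at most $N/((k+1)t)$.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_{k+1}$ be the vectors $b_{i1},\dots,b_{ik},a_i$, and let $W_l$ be the image under $E$ of $v_l\otimes\overline{\FF}_q^{\,t}$. Let $g_l$ be the dimension of $W_l$ modulo the sum of the other $k$ images. It is at most the dimension of $W_l$ modulo $W_1+\dots+W_{l-1}$, so $\sum_lg_l\le N$. The sequence $(v_l)$ is exchangeable. Hence the gain $g_{k+1}$ has expectation at most $N/(k+1)$. Apply Lemma \ref{lm:gain} and Markov's inequality.
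\end{proof}

Over $\fq$ itself a union bound would now suffice. To cover all extension fields we count varieties instead of codes, in the spirit of the zero-pattern argument of \cite{ABGMM}.

\begin{proposition}
Part 2 of Theorem \ref{th:main} holds.
\end{proposition}
\begin{proof}
Put $\eta=\omega^{-1/4}$. Fix $t\le\omega^{1/4}$ and let $N=\lfloor(1-\eta)(k+1)t\rfloor$. Shorter codes can be padded with zeros, so it suffices to exclude length $N$. The linear maps over $\overline{\FF}_q$ with these parameters form an affine space of dimension $Nnt$.

Reveal the receivers one by one. We maintain a finite list of irreducible closed subsets whose union contains every map that serves all receivers revealed so far. Initially the list consists of the whole space. A member $Y$ has weight $(\deg Y)(4N)^{\dim Y}$.

There are finitely many subspaces $S$ of $\fq^n$. So each $Y$ has a point $E_Y$ at which every rank $r_E(S)$ attains its maximum on $Y$. By Lemma \ref{lm:one}, with probability at least $\eta$ the next receiver $i$ is not served by $E_Y$. In that case every $E\in Y$ that serves $i$ has a smaller value of $r_E(A_i)$ or of $r_E(B_i)$ than $E_Y$ has. Choose two minors that witness these two ranks at $E_Y$. Their product has degree at most $2N$, vanishes at every such $E$, and does not vanish on all of $Y$. Replace $Y$ by the components of the zero set of this product in $Y$, if there are any. They have dimension $\dim Y-1$, and by B\'ezout's inequality their degrees sum to at most $2N\deg Y$. Their total weight is thus at most half that of $Y$. If $E_Y$ does serve $i$, we keep $Y$.

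At the end, the expected total weight is at most
$$
(4N)^{Nnt}e^{-\eta m/2}.
$$
A nonempty list has weight at least $1$, so this bounds the probability that a code exists. Finally
$$
Nnt\ln(4N)=O\big(nk\,\omega^{1/2}\ln(k\omega)\big)=o(\eta m),
$$
because $\eta m=\omega^{3/4}nk\ln k$. The sum of the probabilities over $t\le\omega^{1/4}$ tends to $0$.
\end{proof}

\subsection{The Linear Programming Bounds}

We recall two parameters from \cite{BC}. A \emph{generalized clique} is a set $C\subseteq[m]$ for which some row vector $v_C$ over $\fq$ satisfies $R_j\in\langle v_C\rangle+\cX^{(j)}$ for all $j\in C$. Consider nonnegative weights $a_M$ on the nonempty sets $M\subseteq[m]$, and $y_C$ on the generalized cliques, with
$$
\sum_{M\ni j}a_M=\sum_{C\ni j}y_C=1\qquad(j\in[m]).
$$
Let $\langle R_M\rangle$ be the span of the requests of $M$. Let $\cC(M,j)$ be the set of generalized cliques $C$ that meet $M$ and have $v_C\notin\cX^{(j)}$. Put
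\begin{align*}
d_M&=\max_{j\in M}\ \dim\big(\langle R_M\rangle/(\langle R_M\rangle\cap\cX^{(j)})\big),\\
t_M&=\max_{j\in M}\sum_{C\in\cC(M,j)}y_C.
\end{align*}
Then $\varphi^p_f(\cI)$ is the minimum of $\sum_Ma_Md_M$, and $\varphi^p_{lf}(\cI)$ is the minimum of $\sum_Ma_Mt_M$, over all weights and all choices of the $v_C$. The other clique cover and multicast parameters of \cite{BC} arise by restricting the weights or the cliques, or by counting every clique in $t_M$. Each of them is therefore at least one of these two.

\begin{proposition}
With high probability $\varphi^p_f(\cI)$ and $\varphi^p_{lf}(\cI)$ are at least $(k+1)/5$. Thus Part 3 of Theorem \ref{th:main} holds.
\end{proposition}
\begin{proof}
View an $\ell\times n$ matrix over $\fq$ as a linear map of block length $1$. By Lemma \ref{lm:one} and the Chernoff bound, it serves more than
\begin{equation}\label{eq:few}
\frac{5m\ell}{4(k+1)}
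\end{equation}
receivers with probability at most $e^{-m\ell/(48(k+1))}$. There are $q^{n\ell}$ such matrices, and $m/(nk)\to\infty$. So with high probability no matrix with any number $\ell\ge1$ of rows exceeds \eqref{eq:few}. Assume this, and fix $M$.

Choose $d_M$ rows independently and uniformly from $\langle R_M\rangle$. For $j\in M$ they span $\langle R_M\rangle$ modulo $\cX^{(j)}$ with probability at least $\prod_{r\ge1}(1-q^{-r})>1/4$. Hence some matrix with $d_M$ rows serves at least $|M|/4$ receivers.

Next, for $j\in M$ every generalized clique containing $j$ lies in $\cC(M,j)$, so $t_M\ge1$. Select each generalized clique $C$ that meets $M$ independently with probability $y_C/(2t_M)$, and let $v$ be the sum of the selected $v_C$. The row $v$ serves $j$ if exactly one member of $\cC(M,j)$ is selected and that member contains $j$. This has probability at least $1/(4t_M)$. Hence some single row serves at least $|M|/(4t_M)$ receivers.

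Comparing with \eqref{eq:few}, we see that both $d_M$ and $t_M$ are at least $(k+1)|M|/(5m)$. The result follows from $\sum_Ma_M|M|=m$.
\end{proof}

\begin{remark}
Theorem \ref{th:sharp} concerns complex linear codes for one family of instances. It gives no lower bound for the random instances of Theorem \ref{th:main}. We do not know whether their optimal rate has order $k/\ln k$ or is smaller still.
\end{remark}

\end{document}
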